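# User-level Private Nonsmooth Convex Optimization in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds of interaction needed for stochastic convex optimization (SCO) in dimension $d$, when each of $n$ users holds $m$ i.i.d. samples from a common distribution. The loss is convex and Lipschitz on a Euclidean ball. We assume neither smoothness nor strong convexity.

We show that very few rounds suffice down to an excess risk of about $\sqrt d/m$. Without privacy, $O(\log\log m)$ rounds of $\tilde O(d)$-bit messages give risk $O(1/\sqrt{nm}+\sqrt{d\log m}/m)$, provided $n=\Omega(\log\log m)$. Under user-level differential privacy with $\varepsilon<1$, $Q=(\log m)^{O(\log\log m)}$ rounds give the optimal private rate plus $\sqrt d/m$, up to logarithmic factors. This requires $n\ge Qd/\varepsilon^2$ in the local model and $n\ge Q\sqrt{d\log(1/\delta)}/\varepsilon$ in the central model.

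The term $\sqrt d/m$ is a threshold. If $m^{\Omega(1)}\le d\le m$ and $n\le m^{O(1)}$, improving it by a polynomial factor takes polynomially many rounds, for every protocol whose messages have polynomial length or are $\varepsilon$-locally private.

## 1. Introduction

User-level differential privacy (DP) protects all $m$ samples of a user at once. Building on Levy et al. (2021), Bassily & Sun (2023) identified the optimal rates for smooth SCO under this constraint, in both the central and the local model. These rates appear in Table 1. The smoothness assumption was later removed for a curator who holds all the data (Ghazi et al., 2023; Asi & Liu, 2024).

When the data stay with the users, interaction is a second cost. The local algorithm of Bassily & Sun runs for $n\varepsilon^2/d$ rounds. It assumes $m<d/\varepsilon^2$, and for nonsmooth losses it needs $n>md/\varepsilon^2$, so that there are enough rounds for an accelerated method to converge.

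Even without privacy, the methods we know of for general Lipschitz losses take polynomially many rounds to reach risk $\alpha\ll1/\sqrt m$. Cutting-plane methods take $\tilde O(d)$ rounds, and parallel first-order methods take $\tilde O(d^{1/3}\alpha^{-2/3})$ (Bubeck et al., 2019). The variance-reduced method of Lee et al. (2017), applied after smoothing and regularization, takes $\tilde O(1/(\alpha\sqrt m))$. This is about $\sqrt n$ at the accuracy of the pooled data.

Methods with fewer rounds rely on additional regularity, such as smooth losses or a well-conditioned population Hessian (Shamir et al., 2014; Jordan et al., 2019; Hendrikx et al., 2020; Chen et al., 2022). Arjevani & Shamir (2015) left open what can be gained from similarity between the machines' data in the nonsmooth case. Under item-level local privacy, interaction is known to be necessary (Smith et al., 2017; Dagan & Feldman, 2020).

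This leads to the question: *can a large local sample take the place of smoothness, so that the optimal rates are reached with almost no interaction?*

| Model | Benchmark rate $\rho$ | Range where $\rho\gtrsim\sqrt d/m$ | Rounds in this range |
|---|---|---|---|
| No privacy | $\frac1{\sqrt{nm}}$ | $n\lesssim \frac md$ | $O(\log\log m)$ |
| Central DP | $\frac1{\sqrt{nm}}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n\sqrt m}$ | $n\lesssim \frac md+\frac{\sqrt{m\log(1/\delta)}}{\varepsilon}$ | $(\log m)^{O(\log\log m)}$ |
| Local DP | $\frac{\sqrt d}{\varepsilon\sqrt{nm}}$ | $n\lesssim \frac m{\varepsilon^2}$ | $(\log m)^{O(\log\log m)}$ |

*Table 1.* Rounds that suffice for risk $\tilde O(\rho)$ with convex $1$-Lipschitz losses on the unit ball. Each row needs the minimum number of users stated in Theorem 3.1 or 3.2.

**Our contributions:** We answer the question positively when the target risk is at least about $\sqrt d/m$. For $m\gg d$, this is far below the risk $1/\sqrt m$ that one user attains alone. For example, if $d=n=\sqrt m$, the best of the round counts above is about $m^{1/4}$. We come within a factor $O(\sqrt{\log m})$ of the pooled rate in $O(\log\log m)$ rounds.

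The main ingredient extends the "concentration via DP" idea of Bassily & Sun (2023) from gradients to Bregman divergences. It shows that a user's empirical loss is an effective preconditioner for the population loss, as long as the user's step is differentially private in its individual samples. Privacy therefore drives even our non-private algorithm.

We also prove an information-theoretic lower bound. For $m^{\Omega(1)}\le d\le m$, it shows that the ranges in Table 1 cannot be enlarged by a polynomial factor. In the local model the transition occurs at $n\varepsilon^2\approx m$, which does not depend on the dimension.

## 2. Preliminaries

**Stochastic convex optimization.** Let $\Theta\subset\mathbb R^d$ be the Euclidean ball of radius $R$ around the origin. For each $z$, the loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\Theta$. All $nm$ samples are drawn independently from an unknown distribution $P$, and $F=\mathbb E_{Z\sim P}\,\ell(\cdot,Z)$. The *risk* of an output $\hat\theta\in\Theta$ is $\mathbb EF(\hat\theta)-\min_\Theta F$. We take $L=R=1$; in general, every risk bound is multiplied by $LR$.

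**Protocols.** In each round the server makes a broadcast, and some users reply simultaneously. A reply depends on the user's samples, its randomness and the broadcasts so far. After the last round the server outputs $\hat\theta$. In a *$b$-bit protocol*, each reply has $b$ bits. We do not charge for local computation.

**Differential privacy at user-level.** A randomized map $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(X)\in E)\le e^\varepsilon\Pr(\mathcal A(X')\in E)+\delta$ for all events $E$ and all neighboring inputs $X,X'$. At user-level, two inputs are neighbors if they differ in the data of one user.

In the *central* model, the server is trusted, and its broadcasts and output must jointly be $(\varepsilon,\delta)$-DP. In the *local* model, each reply is produced by an *$\varepsilon$-LDP randomizer*. This is an $(\varepsilon,0)$-DP map of the user's whole dataset, selected by the server and run with fresh randomness. Our algorithms contact each user at most once.

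**Smoothing.** In the algorithms, we first extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$ and replace it by its $m$-smooth Moreau envelope. This preserves convexity and the Lipschitz constant, and changes the risk by at most $1/(2m)$. Outside Appendix A, $\ell$ and $F$ denote the smoothed functions. The smoothness parameter will only enter logarithms.

**Bregman divergences.** Let
$$D_z(x,y)=\ell(x,z)-\ell(y,z)-\langle\nabla\ell(y,z),x-y\rangle .$$
This quantity lies in $[0,2\|x-y\|]$ and is $2$-Lipschitz in $x$. We write $D$ for its expectation under $P$ and $D_S$ for its average over a sample $S$. Expanding the definition gives
$$\langle\nabla\ell(y,z)-\nabla\ell(\bar x,z),\,y-x\rangle=D_z(x,y)+D_z(y,\bar x)-D_z(x,\bar x).\tag{1}$$

**Additional notation.** Throughout, $m\ge3$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. We write $\mathcal B(c,r)$ for a closed Euclidean ball and $\Pi_\Omega$ for the projection onto $\Omega$. We set
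$$\sigma=\frac{\sqrt{d\log m}}{m}\ \ge\ \frac1m .$$

We will use a standard consequence of McDiarmid's inequality. If $\bar V$ is the average of $s$ i.i.d. vectors of norm at most $M$, then $\mathbb E\|\bar V-\mathbb E\bar V\|\le M/\sqrt s$ and
$$\Pr\Big(\|\bar V-\mathbb E\bar V\|>M\big(1+\sqrt{2\log(1/\gamma)}\big)/\sqrt s\Big)\le\gamma.\tag{2}$$

## 3. Our results and techniques

**SCO without privacy.** The optimization error approaches $\sigma$ doubly exponentially fast.

**Theorem 3.1.** *For every integer $J\ge1$ and every $n\ge4J$, there is an $O(d\log(dm))$-bit protocol with $2J$ rounds and risk*
$$O\Big(\frac1{\sqrt{nm}}+\sigma^{1-2^{-J}}\Big).$$
*For $J=\lceil\log_2\log_2m\rceil$, the risk is $O(1/\sqrt{nm}+\sqrt{d\log m}/m)$.*

**SCO under user-level DP.** Let $\rho$ be the rate in Table 1 for the model under consideration. Put $n_0=d/\varepsilon^2$ in the local model and $n_0=\sqrt{d\log(1/\delta)}/\varepsilon$ in the central model.

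**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds in both models. Let $\kappa\in[1/\log m,1]$ and $Q=(\log m)^{C(1+\log(1/\kappa))}$. If $n\ge Qn_0$, there is a user-level private protocol with at most $Q$ rounds and risk*
$$O\big((\rho+m^\kappa\sigma)\log^5m\big).$$
*The local protocol is $\varepsilon$-LDP. The central protocol is $(\varepsilon,\delta)$-DP, has $O(d\log(dm))$-bit replies, and uses only the sum of the replies in each round.*

Taking $\kappa=1/\log m$ gives risk $\tilde O(\rho+\sqrt d/m)$ in $(\log m)^{O(\log\log m)}$ rounds. Any constant $\kappa>0$ gives polylogarithmically many rounds.

In the local model, $n=\Omega(d/\varepsilon^2)$ is necessary for nontrivial risk (Bassily & Sun, 2023, Theorem 3.3). That paper asks whether the optimal local rate can be attained without smoothness when $d/\varepsilon^2<n<md/\varepsilon^2$. Theorem 3.2 attains it, up to logarithmic factors, for $Qd/\varepsilon^2\le n\le m/\varepsilon^2$.

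**Lower bound.** The next theorem allows every user to reply in every round.

**Theorem 3.3.** *There are absolute constants $C,c>0$ with the following property. Let $\Lambda=\log(nmTb)$ and suppose $CT^4\Lambda^5\le d\le m$. There is a convex $1$-Lipschitz loss such that every $b$-bit protocol with $T$ rounds has, for some $P$, risk at least*
$$\frac{c}{T^{5/2}\Lambda^3}\cdot\frac{\sqrt d}{m}.$$
*The same holds with $\Lambda=\log(nmT)$ for replies of any length produced by $\varepsilon$-LDP randomizers.*

In particular, suppose $m^{\Omega(1)}\le d\le m$ and $n,b\le m^{O(1)}$. Then for any constant $\kappa>0$, risk $m^{-\kappa}\sqrt d/m$ requires $m^{\Omega(1)}$ rounds.

**Scope.** We locate the threshold, but do not determine the exact number of rounds beyond it. The hard loss in Theorem 3.3 has samples with long descriptions, so special families of losses may be easier.

### 3.1. Our technique: preconditioning via DP

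Suppose the server broadcasts an anchor $\bar x$ and the gradient $g=\nabla F(\bar x)$. Up to a constant, $F(x)=D(x,\bar x)+\langle g,x\rangle$. A user can imitate this function by substituting $D_S$ for $D$. Minimizing the result is the DANE step of Shamir et al. (2014).

Such steps converge quickly when $D_S$ and $D$ agree up to a constant factor (Lu et al., 2018; Hendrikx et al., 2020). This agreement is usually obtained from concentration of Hessians, which is not useful for general Lipschitz losses.

Instead, we let the user *sample* from a Gibbs distribution. The sample is private with respect to each data point, as in the regularized exponential mechanism (Minami et al., 2016; Gopi et al., 2022). Privacy implies generalization (Dwork et al., 2015), and for nonnegative statistics the guarantee is multiplicative. Bregman divergences are nonnegative by convexity, so this gives the comparison we need.

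Formally, fix a ball $\mathcal B$ of radius $r$, an anchor $\bar x\in\mathcal B$, a vector $g$, a continuously differentiable $\lambda$-strongly convex function $h$, and $\eta\in(0,1/3]$. A user with sample $S$ performs $\mathrm{Step}(\bar x,g,h,\mathcal B,\eta)$ by drawing $y\in\mathcal B$ with density proportional to $e^{-U_S(y)/\tau}$, where
$$U_S(y)=e^\eta D_S(y,\bar x)+\langle g,y\rangle+h(y),\qquad \tau=\frac{288\log m}{\eta^2m^2\lambda}.$$

**Theorem 3.4.** *Let $S\sim P^m$ and let $y$ be the output of $\mathrm{Step}$. Put $\Phi=F+h$ and $\xi=g-\nabla F(\bar x)$. For every $x\in\mathcal B$,*
$$\mathbb E\big[\Phi(y)-\Phi(x)+\langle\xi,y-x\rangle+D(x,y)\big]\le2\eta\,D(x,\bar x)+\frac{288\sigma^2}{\eta^2\lambda}+\frac{8r}{m}.$$

The term $D(x,y)$ on the left makes $y$ a good anchor for the next step.

### 3.2. Proof of Theorem 3.4

**Privacy of one step.** Let $S,S'$ differ in one data point, and let $p,p'$ be the corresponding densities. The function $U_S-U_{S'}$ is Lipschitz with constant $4e^\eta/m\le6/m$. Hence $W=\log(p'/p)$ is $6/(m\tau)$-Lipschitz.

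The density $p'$ is $(\lambda/\tau)$-strongly log-concave on a convex set. By Gaussian concentration for such measures (the Bakry–Émery criterion and Herbst's argument; see Ledoux, 2001), for every real $s$,
$$\mathbb E_{p'}e^{s(W-\mathbb E_{p'}W)}\le e^{s^2v/2},\qquad v=\Big(\frac6{m\tau}\Big)^2\frac\tau\lambda=\frac{\eta^2}{8\log m}.$$
Since $\mathbb E_{p'}e^{-W}=1$, taking $s=-1$ gives $\mathbb E_{p'}W\le v/2\le\eta/2$. Therefore $\Pr_{p'}(W>\eta)\le e^{-\eta^2/(8v)}=1/m$. It follows that every $f:\mathcal B\to[0,4r]$ satisfies
$$\mathbb E_{p'}f\le e^\eta\,\mathbb E_pf+4r/m.\tag{3}$$

**Comparison of divergences.** Write $S=(Z_1,\dots,Z_m)$, and form $S'$ by replacing $Z_j$ with an independent copy. Apply (3) to $f=D_{Z_j}(x,\cdot)$ and to $f=D_{Z_j}(\cdot,\bar x)$. A draw from $p'$ is independent of $Z_j$ and has the same marginal law as $y$. Taking expectations and averaging over $j$ gives
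$$\mathbb ED(x,y)\le e^\eta\,\mathbb ED_S(x,y)+\frac{4r}m,\qquad \mathbb ED(y,\bar x)\le e^\eta\,\mathbb ED_S(y,\bar x)+\frac{4r}m.\tag{4}$$

**Approximate stationarity.** Because $x\in\mathcal B$, the vector field $(y-x)e^{-U_S(y)/\tau}$ has nonnegative outward flux through $\partial\mathcal B$. The divergence theorem gives
$$\mathbb E\langle\nabla U_S(y),y-x\rangle\le\tau d.$$
We expand the left side using three facts: identity (1), the inequality $\langle\nabla h(y),y-x\rangle\ge h(y)-h(x)$, and
$$\langle\nabla F(\bar x),y-x\rangle=F(y)-F(x)-D(y,\bar x)+D(x,\bar x).$$
Since $x$ and $\bar x$ are fixed, $\mathbb ED_S(x,\bar x)=D(x,\bar x)$. We obtain
$$\begin{aligned}\tau d\ \ge\ &\mathbb E[\Phi(y)-\Phi(x)+\langle\xi,y-x\rangle]+e^\eta\,\mathbb ED_S(x,y)\\&+\big(e^\eta\,\mathbb ED_S(y,\bar x)-\mathbb ED(y,\bar x)\big)-(e^\eta-1)D(x,\bar x).\end{aligned}$$
The theorem follows from (4), together with $e^\eta-1\le2\eta$ and $\tau d=288\sigma^2/(\eta^2\lambda)$. ∎

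## 4. User-level private mean estimation

Our private algorithm accesses the users only through the following standard primitive, which we call $\mathrm{Average}$.

**Lemma 4.1.** *Suppose fresh users hold i.i.d. vectors in a known ball of radius $r$, and let $a,\gamma\in(0,1/2]$. In one private round, the server can estimate their expectation to within $ar$, with probability $1-\gamma$. The number of users needed is*
$$O\Big(\frac{d\log(1/\gamma)}{\varepsilon^2a^2}\Big)\ \text{(local)},\qquad O\Big(\frac{\log(1/\gamma)}{a^2}+\frac{\sqrt{d\log(1/\gamma)\log(1/\delta)}}{\varepsilon a}\Big)\ \text{(central)}.$$
*In the central model, each reply has $O(d\log(d/a))$ bits.*

*Proof.* Rescale to the unit ball. Duchi et al. (2018) give an unbiased $\varepsilon$-LDP randomizer on this ball whose output has norm $O(\sqrt d/\varepsilon)$. Averaging its outputs and applying (2) proves the local bound.

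In the central model, each of $s$ users rounds its coordinates toward zero, with Euclidean error at most $a/2$. The average has sensitivity $2/s$. The Gaussian mechanism adds noise of standard deviation $O(\sqrt{\log(1/\delta)}/(s\varepsilon))$ to each coordinate (Dwork & Roth, 2014). Now apply (2) and Gaussian norm concentration. ∎

We say that a call *succeeds* if it meets its accuracy guarantee. The next two lemmas assume that all calls succeed. The first shrinks a confidence ball, as in Biswas et al. (2020).

**Lemma 4.2 ($\mathrm{Locate}$).** *Suppose $u$ lies in a known ball of radius $r$, and fresh users hold i.i.d. copies of $V$ with $\mathbb E\|V-u\|\le e/4$, for a known $e>0$. Then $\max\{0,\lceil\log_2(r/e)\rceil\}$ calls to $\mathrm{Average}$ with $a=1/4$ find a point within $e$ of $u$.*

*Proof.* Let the current ball $\mathcal B\ni u$ have radius $r>e$. Run $\mathrm{Average}$ on $\Pi_{\mathcal B}(V)$. Projection does not increase the distance to $u$, so the estimate is within $e/4+r/4\le r/2$ of $u$. Recenter the ball at the estimate and halve its radius. ∎

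**Lemma 4.3 ($\mathrm{Gradient}$).** *Let $\nu=(5+\sqrt{2\log m})/\sqrt m$ and $e\ge4/m$. Given $\bar x$, the server can estimate $\nabla F(\bar x)$ to within $e$. It uses $O(\log m)$ calls to $\mathrm{Average}$ with $a=1/4$, and one call with $a=\min\{1/4,e/(2\nu)\}$.*

*Proof.* Let $V$ be a user's average gradient at $\bar x$, so that $\mathbb E\|V-\nabla F(\bar x)\|\le1/\sqrt m$. Starting from the unit ball, Lemma 4.2 finds a point $c$ within $4/\sqrt m$ of $\nabla F(\bar x)$.

By (2), $V\in\mathcal B(c,\nu)$ with probability at least $1-1/m$. Projection onto this ball moves $V$ by at most $\|V-\nabla F(\bar x)\|\le2$, so it creates a bias of at most $2/m\le e/2$. The last call estimates the mean of the projected vector to within $e/2$. ∎

## 5. Few-round SCO without privacy

Assume $\sigma\le1$, since otherwise Theorem 3.1 is trivial.

**Algorithm 1: Preconditioning with one user's sample**

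1. Set $\theta_0=0$.
2. For $t=1,\dots,J$:
   - Set $\eta_t=\sigma^{2^{-t}}/4$, $\lambda_t=24\sigma/\eta_t$ and $n_t=\lceil2^{t-J}n/4\rceil$.
   - Each of $n_t$ fresh users sends its average gradient at $\theta_{t-1}$. Let $g_t$ be the mean of these replies.
   - One fresh user sends $\theta_t=\mathrm{Step}(\theta_{t-1},g_t,\frac{\lambda_t}2\|\cdot\|^2,\Theta,\eta_t)$.
3. Return $\theta_J$.

Every reply is rounded coordinatewise toward zero, with Euclidean error at most $m^{-2}$.

**Proof of Theorem 3.1:** The algorithm has $2J$ rounds, and its replies have $O(d\log(dm))$ bits. It uses at most $n/2+2J\le n$ users.

Let $\theta^*$ minimize $F$ on $\Theta$, and define
$$\varphi(\theta)=\langle\nabla F(\theta),\theta-\theta^*\rangle=\big(F(\theta)-F(\theta^*)\big)+D(\theta^*,\theta).$$
On $\Theta$, both summands are nonnegative and $\varphi\le2$. Moreover, $\varphi$ is $(2m+1)$-Lipschitz there, so rounding changes it by at most $3/m$. Put $A_t=\mathbb E\varphi(\theta_t)$.

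The gradient error $\xi_t=g_t-\nabla F(\theta_{t-1})$ satisfies $\mathbb E\|\xi_t\|\le(n_tm)^{-1/2}+m^{-2}$. Condition on $\theta_{t-1}$ and $g_t$, and apply Theorem 3.4 with $x=\theta^*$. The regularizer varies by at most $\lambda_t/2$ on $\Theta$, so
$$A_t\le2\eta_tA_{t-1}+\frac{\lambda_t}2+\frac{288\sigma^2}{\eta_t^2\lambda_t}+\frac{13}m+\frac2{\sqrt{n_tm}}\le2\eta_tA_{t-1}+\frac{28\sigma}{\eta_t}+\frac2{\sqrt{n_tm}}.$$

Let $s_t=\sigma^{1-2^{-t}}$. Then $2\eta_t\le1/2$, $2\eta_ts_{t-1}=s_t/2$ and $\sigma/\eta_t=4s_t$. By induction,
$$A_t\le224\,s_t+\sum_{i=1}^t\frac{2\cdot2^{i-t}}{\sqrt{n_im}}.$$
For $t=J$ the sum is at most $14/\sqrt{nm}$, and the risk is at most $A_J+1/(2m)$. Finally, $\sigma\ge1/m$ gives $s_J\le2\sigma$ whenever $2^J\ge\log_2m$. ∎

## 6. User-level DP-SCO in few rounds

Algorithm 1 publishes one user's draw, which does not protect that user's whole dataset. Averaging many draws does not directly repair this. The function $D(\theta^*,\cdot)$ need not be convex, so an average of good anchors need not be a good anchor.

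We therefore look for anchors with a small gradient, using recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Each regularized subproblem needs its own anchor. By Theorem 3.4, that anchor can be much less accurate, which keeps the recursion shallow.

Set
$$N=\lceil2\log_2m\rceil+1,\qquad \sigma_1=400^2(3N)^3\sigma .$$
Call a pair $(h,\lambda)$ *admissible* if $\lambda\ge1/m$ and, up to an additive constant,
$$h(x)=\frac m2\operatorname{dist}(x,\Theta)^2+\frac\lambda2\|x-c\|^2\quad\text{for some }c.$$
In that case $F+h$ is $\lambda$-strongly convex and $(2m+\lambda)$-smooth on $\mathbb R^d$.

**Algorithm 2: $\mathrm{Solve}(h,\lambda,G)$**

1. If $G\ge1$, return the minimizer of $h$.
2. Set $\zeta=G/(3N)$, $\eta=300\sigma/\zeta$, $G^+=G\sqrt{G/\sigma_1}$ and $h_0=h$.
3. For $i=0,\dots,N-1$, with $\mu_i=2^i\lambda$:
   - Compute $\bar x=\mathrm{Solve}(h_i,\mu_i,G^+)$, and let $\mathcal B=\mathcal B(\bar x,G^+/\mu_i)$.
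   - Run $\mathrm{Gradient}$ at $\bar x$ with $e=\zeta/16$, obtaining $g$.
   - Run $\mathrm{Locate}$ from $\mathcal B$ with $e=\zeta/\mu_i$ and $V=\mathrm{Step}(\bar x,g,h_i,\mathcal B,\eta)$, obtaining $w_i$.
   - Set $h_{i+1}=h_i+\frac{\mu_i}2\|\cdot-w_i\|^2$.
4. Return $w_{N-1}$.

**Lemma 6.1.** *Let $(h,\lambda)$ be admissible and $G\ge4\sigma_1$. If all calls to $\mathrm{Average}$ succeed, the output $w$ of $\mathrm{Solve}(h,\lambda,G)$ satisfies $\|\nabla F(w)+\nabla h(w)\|\le G$.*

We derive the theorem from this lemma and prove the lemma afterwards.

**Proof of Theorem 3.2:** Let $\alpha=C_0(\rho+m^\kappa\sigma)\log^5m$, for a large absolute constant $C_0$. We may assume $\alpha<1$. For $C_0$ large enough, $\alpha/\sigma_1\ge4N^2m^\kappa$. Put
$$h(x)=\frac m2\operatorname{dist}(x,\Theta)^2+\frac\alpha2\|x\|^2 .$$
The protocol computes $w=\mathrm{Solve}(h,\alpha,\alpha)$ and outputs $\Pi_\Theta(w)$.

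*Privacy.* The schedule of rounds and batch sizes does not depend on the data. Each user takes part in at most one call to $\mathrm{Average}$, with a vector projected onto a publicly known ball. The privacy guarantee of that call therefore holds for the entire protocol.

*Rounds.* At recursion depth $j$, the target is $G_j=\sigma_1(\alpha/\sigma_1)^{(3/2)^j}$. Since $1/\sigma_1\le m$, the recursion stops at some depth $J\le\lceil\log_{3/2}(1/\kappa)\rceil$.

There are $N^{j+1}$ loop iterations at depth $j<J$. Apart from its recursive call, each takes $O(\log m)$ rounds, because $G^+/\zeta=\sqrt{\zeta/\sigma}/400\le m$. The total number of rounds is $Q_0=O(N^J\log m)$, which is at most $Q$.

Run every call to $\mathrm{Average}$ with $\gamma=1/(mQ_0)$. Then $\log(1/\gamma)=O(\log m)$, and all calls succeed with probability at least $1-1/m$.

*Users.* The calls with $a=1/4$ use $O(Q_0n_0\log m)$ users. This is at most $n/2$ when $C$ is large. Each remaining call at depth $j$ has $1/a=96N\nu/G_j$. Since $G_j\ge(2N)^j\alpha$,
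$$\sum_jN^{j+1}\Big(\frac{N\nu}{G_j}\Big)^p\le2N\Big(\frac{N\nu}\alpha\Big)^p\qquad\text{for }p=1,2.$$
By Lemma 4.1, the number of users in these calls is
$$O\Big(\frac{d\log^5m}{\varepsilon^2m\alpha^2}\Big)\ \text{(local)},\qquad O\Big(\frac{\log^5m}{m\alpha^2}+\frac{\sqrt{d\log(1/\delta)}\,\log^3m}{\varepsilon\sqrt m\,\alpha}\Big)\ \text{(central)}.$$
In both models this is at most $n/2$, by the choice of $\alpha$. All calls have $1/a=m^{O(1)}$, which gives the stated message length.

*Risk.* Let $\Phi=F+h$. If all calls succeed, Lemma 6.1 and strong convexity give $\Phi(w)\le\min\Phi+\alpha/2\le\min_\Theta F+\alpha$. Using $t\le mt^2/2+1/(2m)$,
$$F(\Pi_\Theta(w))\le F(w)+\operatorname{dist}(w,\Theta)\le\Phi(w)+\frac1{2m}.$$
After accounting for smoothing and the failure probability, the risk is at most $\alpha+3/m=O(\alpha)$. ∎

**Proof of Lemma 6.1:** If $G\ge1$, the claim follows from $\|\nabla F\|\le1$. Otherwise $G^+\ge2G$, so we may use induction on the recursion depth. Each pair $(h_i,\mu_i)$ is admissible. Also $\zeta\ge900\sigma$, so $\eta\le1/3$ and $\zeta/16\ge4/m$.

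Let $\Phi_i=F+h_i$, with minimizer $u_i$. We first show that
$$\|w_i-u_i\|\le\zeta/\mu_i.\tag{5}$$
By induction, $\|\nabla\Phi_i(\bar x)\|\le G^+$. Hence $u_i\in\mathcal B$. Convexity of $h_i$ gives
$$D(u_i,\bar x)\le\Phi_i(u_i)-\Phi_i(\bar x)+\langle\nabla\Phi_i(\bar x),\bar x-u_i\rangle\le(G^+)^2/\mu_i.$$

Condition on $\bar x$, $g$ and $h_i$. Let $\xi=g-\nabla F(\bar x)$ and $Y^2=\mathbb E\|V-u_i\|^2$. Apply Theorem 3.4 with $x=u_i$. Its left side is at least
$$\frac{\mu_i}2Y^2-\|\xi\|Y\ \ge\ \frac{\mu_i}4Y^2-\frac{\|\xi\|^2}{\mu_i}.$$
Therefore
$$\frac{\mu_i^2Y^2}4\le\|\xi\|^2+2\eta(G^+)^2+\frac{288\sigma^2}{\eta^2}+\frac{8G^+}m.$$
We have $G^+=\zeta^{3/2}/(400\sqrt\sigma)$ and $1/m\le\sigma\le\zeta/900$. The four terms on the right are thus at most
$$\frac{\zeta^2}{256},\qquad\frac{600\,\zeta^2}{400^2},\qquad\frac{288\,\zeta^2}{300^2},\qquad\frac{\zeta^2}{1500}.$$
Each is at most $\zeta^2/256$, so $Y\le\zeta/(4\mu_i)$. Lemma 4.2 now proves (5).

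By (5), $\|\nabla\Phi_{i+1}(u_i)\|\le\zeta$, and so $\|u_{i+1}-u_i\|\le\zeta/\mu_{i+1}$. Let $j=N-1$. For every $i<j$,
$$\|w_j-w_i\|\le\frac\zeta{\mu_j}+\sum_{l=i+1}^j\frac\zeta{\mu_l}+\frac\zeta{\mu_i}=\frac{2\zeta}{\mu_i}.$$
Since $\mu_j\ge m^2\lambda\ge m$, smoothness gives $\|\nabla\Phi_j(w_j)\|\le(2m+\mu_j)\zeta/\mu_j\le3\zeta$. Finally,
$$\|\nabla\Phi_0(w_j)\|\le\|\nabla\Phi_j(w_j)\|+\sum_{i<j}\mu_i\|w_j-w_i\|\le3N\zeta=G.\qquad∎$$

## A. Proof of Theorem 3.3

We use many chains of constraints, each link of which a user is likely to miss. Such chains underlie the lower bounds of Arjevani & Shamir (2015) and Lee et al. (2017) for restricted classes of algorithms. To handle arbitrary protocols, we hide each chain in a tree of pointers. The dimension limits the number of chains, and this produces the factor $\sqrt d$.

### A.1. Pointer jumping

Let $B=q^2$ and $K=k+1$. Consider independent, uniformly random tables
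$$\pi_t:[B]^{t-1}\to[B]\quad(1\le t\le k),\qquad\pi_K:[B]^k\to\{\pm1\}.$$
They define a path by $a_0=\emptyset$ and $a_t=(a_{t-1},\pi_t(a_{t-1}))$.

The next lemma is a quantitative version of the theorem of Viola & Wigderson (2009). We prove it using their idea of running a protocol on many related inputs.

**Lemma A.1.** *For $t\le k$, let $M_t$ be a $c_t$-bit function of $M_1,\dots,M_{t-1}$ and of all tables except $\pi_t$. Suppose $\sum_tc_t\le c$, where $c\ge1$. If $o\in[-1,1]$ is a function of the messages and of $\pi_1,\dots,\pi_k$, then*
$$\mathbb E[o\cdot\pi_K(a_k)]\le2K\sqrt{c/q}.$$

*Proof.* For $X$ taking values in a finite set $\mathcal X$, write $\operatorname{def}(X\mid Y)=\log_2|\mathcal X|-H(X\mid Y)\ge0$.

For $t=0,\dots,k$, we construct a collection of tables $\Omega_t$ and a record $\mathbf M_t$. The collection contains $q$ copies of each of $\pi_1,\dots,\pi_t$ and one copy of each later table. A word $\omega\in[q]^t$ selects one copy of each table, and so defines an input $I_\omega$. We maintain three properties:

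1. Each $I_\omega$ is uniformly distributed.
2. The record determines the first $t$ messages on every $I_\omega$.
3. $\operatorname{def}(\Omega_t\mid\mathbf M_t)\le q^{t-1}(c_1+\dots+c_t)$.

At $t=0$, take the original tables and an empty record. For the inductive step, let $V_t$ be $\Omega_{t-1}$ without $\pi_t$. Draw $q$ independent copies from the conditional law of $\pi_t$ given $(V_t,\mathbf M_{t-1})$. Each copy has the same joint law with $(V_t,\mathbf M_{t-1})$ as the original. So property 1 holds, and the recorded messages remain correct.

The $t$-th message does not depend on which new copy is selected. Append its $q^{t-1}$ values to the record, which gives property 2. By the chain rule,
$$\operatorname{def}(\Omega_t\mid\mathbf M_{t-1})=\operatorname{def}(V_t\mid\mathbf M_{t-1})+q\operatorname{def}(\pi_t\mid V_t,\mathbf M_{t-1})\le q\operatorname{def}(\Omega_{t-1}\mid\mathbf M_{t-1}).$$
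The appended messages add at most $q^{t-1}c_t$, which proves property 3.

Define $V_K$ in the same way. For $1\le t\le K$, let $E_{t-1}$ be the set of nodes of depth $t-1$ reached by the inputs $I_\omega$, $\omega\in[q]^{t-1}$. This set is determined by $V_t$. Let $\Delta_a$ be the total variation distance between the uniform law and the law of $\pi_t(a)$ given $(V_t,\mathbf M_{t-1})$.

By subadditivity of entropy, the deficiencies of the entries of $\pi_t$ sum to at most $q^{t-2}c$. Since $|E_{t-1}|\le q^{t-1}$, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E\sum_{a\in E_{t-1}}\Delta_a\le q^{t-1}\sqrt{c/q}.\tag{6}$$

For $t\le k$, each of the $q$ new draws at a node $a$ repeats an earlier draw with conditional probability at most $q/B+\Delta_a$. Thus
$$\frac{\mathbb E|E_t|}{q^t}\ge\frac{\mathbb E|E_{t-1}|}{q^{t-1}}-\frac1q-\sqrt{\frac cq},$$
and $\mathbb E|E_k|/q^k\ge1-2k\sqrt{c/q}$.

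By property 1, the expectation in the lemma equals its average over the $q^k$ inputs $I_\omega$. On each of them, $o$ is determined by $(V_K,\mathbf M_k)$. For each $a\in E_k$, the first word reaching $a$ has conditional correlation at most $2\Delta_a$. Every other word contributes at most $1$. By (6), the average is at most $2\sqrt{c/q}+2k\sqrt{c/q}$. ∎

### A.2. The hard instance

**Parameters.** Set
$$w=\lceil\log_2(2nT)\rceil,\qquad k=wT,\qquad K=k+1,\qquad q=64K^2nTbm,\qquad B=q^2.$$
Assign a unit vector $v_a\in\mathbb R^{d_0}$ to each node of depth at most $k$, with $|\langle v_a,v_{a'}\rangle|\le1/(8K)$ for $a\ne a'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this for some $d_0=O(K^3\log B)$.

We have $K=O(T\Lambda)$ and $d_0=O(T^3\Lambda^4)$. The assumption on $d$ therefore gives $W=\lfloor d/(Kd_0)\rfloor\ge1$. Put $s=1/\sqrt{KW}$. Since $KW\le d\le m$, we have $s\ge1/\sqrt m$.

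**Chains.** There are $W$ chains. Each has its own independent tables and its own coordinate blocks $x_1,\dots,x_K\in\mathbb R^{d_0}$. Within a chain, let $x_0=sv_\emptyset$ be constant. Let $y_t(a)=v_{(a,\pi_t(a))}$ for $t\le k$, and $y_K(a)=\pi_K(a)v_a$. The penalty of link $t$ is
$$\psi_t(x)=\max\Big\{0,\ \max_{a\in[B]^{t-1}}\big(\langle v_a,x_{t-1}\rangle-\langle y_t(a),x_t\rangle\big)-\frac s{4K}\Big\}.$$
It depends on no table other than $\pi_t$.

Setting $x_t=sy_t(a_{t-1})$ in every chain gives a unit vector at which all penalties vanish. Indeed, the difference of inner products is zero for $a=a_{t-1}$, and at most $s/(4K)$ for every other $a$. For arbitrary $x$, choosing $a=a_{t-1}$ in each maximum and telescoping gives
$$\sum_{t=1}^K\psi_t(x)\ge\frac{3s}4-\pi_K(a_k)\langle v_{a_k},x_K\rangle.\tag{7}$$

**Loss.** A sample $z$ includes each of the $KW$ links, together with its table, independently with probability $p=1/(2m)$. Define
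$$\ell(x,z)=\frac12\Big(\sum_{e\in z}\psi_e(x)^2\Big)^{1/2}.$$
This is convex because the penalties are nonnegative and convex. Each penalty is $1$-Lipschitz in each of its two blocks, and each block occurs in at most two penalties. Hence $\ell$ is $1$-Lipschitz.

We have $\min_\Theta F=0$. Considering only the samples with exactly one link gives
$$F(x)\ge\frac p2(1-p)^{KW-1}\sum_e\psi_e(x)\ge\frac1{8m}\sum_e\psi_e(x).\tag{8}$$

**Reduction.** Fix one chain, and divide its first $k$ links into $T$ consecutive windows of length $w$. A user sees any given link with probability at most $1/2$, independently across links. So with probability at least $1-nT2^{-w}\ge1/2$, every user misses a link in every window.

Condition on any inclusion pattern with this property, on the tables of the other chains, and on all randomness of the protocol. The tables of the fixed chain remain independent and uniform.

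Assign each reply in round $j$ to a link in window $j$ that its sender misses. Let $M_t$ be the concatenation of the replies assigned to link $t$. All replies from earlier rounds are assigned to earlier links. Thus $M_t$ is a function of $M_1,\dots,M_{t-1}$ and of the tables other than $\pi_t$.

Lemma A.1 applies with $c=nTb$ and $o=\langle v_{a_k},\hat\theta_K\rangle$, where $\hat\theta_K$ is the last block of this chain in the output. It bounds the expected correlation in (7) by $1/(4\sqrt m)\le s/4$. The conditional expected penalty of the chain is therefore at least $s/2$.

Penalties are nonnegative, so the unconditional expectation is at least $s/4$. Summing over the chains and using (8),
$$\mathbb EF(\hat\theta)\ge\frac{Ws}{32m}\ge\frac{\sqrt d}{32mK\sqrt{2d_0}}=\Omega\Big(\frac{\sqrt d}{mT^{5/2}\Lambda^3}\Big).$$
This is an average over the tables, so the bound holds for some fixed $P$.

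**Locally private replies.** We compress each reply by rejection sampling, following Bassily & Smith (2015). The server publishes $2^b$ independent outputs of the randomizer on a fixed reference dataset. The user accepts each with probability $e^{-\varepsilon}$ times its likelihood ratio, and sends the index of the first accepted one.

Each proposal is accepted with probability $e^{-\varepsilon}\ge1/e$, and an accepted proposal has the correct law. The simulation preserves the number of rounds and fails with probability at most $nT\exp(-2^b/e)$. Take $b$ to be a large constant multiple of $\log(nmT)$. Since $0\le F\le2$ on $\Theta$, the risk then changes by less than half of the bound above. This proves the second statement. ∎
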